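# Globally Near-Optimal Memoryless Control of Linear Delay Systems with Algebraic Data: Computable with a Decay Margin, Uncomputable without

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper asks whether memoryless state feedback for a linear system with pointwise and distributed delays can be designed with a global guarantee when no bound on the gain is given. We consider retarded systems with rational coefficients, real algebraic (possibly incommensurate) delays and piecewise polynomial kernels. A decay rate attained by any real gain is shown to be attained within $\varepsilon$ by a rational gain of height polynomial in $1/\varepsilon$ and in the height of the coefficients. If the rate is at least $\varepsilon$, then the $\mathscr L^2$ gain and dissipativity can also be preserved within $\varepsilon$, with a bound that is polynomial in the $\mathscr L^2$ gain as well. The exponent is computable from the dimensions, the delays, the kernel degree and a bound on the rate. This gives a terminating algorithm that either meets the relaxed specifications or proves that no real gain meets the original ones. For the $\mathscr L^2$ gain, the algorithm extends to computable $\mathscr L^2$ kernels when the output contains the state and the input and the disturbance matrix has full row rank. In general the margin cannot be dropped: for a fixed stable scalar plant with integer delays, no algorithm can tell from the output equation whether the optimal $\mathscr L^2$ gain is $0$ or at least $1$.**

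## I. Introduction

The memoryless law $u(t)=Kx(t)$ is the simplest controller for a linear time-delay system (LTDS), since it stores no past data. Its design is nevertheless difficult. The closed loop generally has infinitely many characteristic roots, and the admissible gains form a nonconvex set described by transcendental conditions.

Two families of methods are in use. In the time domain, Krasovskiĭ functionals turn the problem into matrix inequalities. Feng, Zheng, Wang and Xiao [1], [2] use the Kronecker-Seuret Decomposition (KSD) to treat dissipative design with any finite number of pointwise delays and general distributed delays (DDs). Their conditions are sufficient, and their iteration seeks a stationary point. Sufficient conditions for static output feedback are given in [3]. Legendre-based inequalities are asymptotically necessary for the stability of a single-delay system [4], but the required order depends on the closed loop, hence on the unknown gain. In the frequency domain, the spectral abscissa or the $\mathscr L^2$ gain is minimized by local nonsmooth optimization [5]. When any of these methods fails, a suitable gain may still exist.

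Without delays, such questions can be decided by quantifier elimination [6], although static output feedback is NP-hard [7]–[9] and complete for the existential theory of the reals [10]. With delays, robust stability analysis is NP-hard [11], and quantifier elimination no longer applies. Problems involving exponentials can be decided up to a tolerance on bounded domains [12]. On unbounded domains even a tolerance does not help in general [13]. The missing ingredient for global design is therefore a bound on the gain. Large gains can create resonances at arbitrarily high frequencies $\omega$, whose stability depends on the products of $\omega$ and the delays modulo $2\pi$. To our knowledge, no such bound and no globally complete design procedure have been published for general LTDSs.

In this paper we prove such a bound for systems with rational coefficients, algebraic delays and piecewise polynomial kernels.

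- Theorem 1 shows that gains of polynomial height attain every attainable decay rate within $\varepsilon$. Under a decay margin they also preserve the $\mathscr L^2$ gain and dissipativity within $\varepsilon$.
- Corollary 1 turns this into a global algorithm. Corollary 2 covers the general $\mathscr L^2$ kernels of [1], given by computable approximations, for $\mathscr L^2$ gain problems satisfying a regularity condition.
- Theorem 2 shows that, without a margin, the optimal $\mathscr L^2$ gain cannot be approximated by any algorithm, even for a stable scalar plant.

The proofs draw on several known ideas. Replacing high-frequency phases by free variables comes from the theory of strong stability [14]. Images of semialgebraic sets in tori were described qualitatively in [15]. Our Lemma 1 is a quantitative statement about such images, proved by an alternative between equidistribution and resonance of the kind used in [16]. The use of periodicity to encode integers goes back to [13], and interpolation is also used in the hardness reduction of [9].

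Section II formulates the problem. Section III contains the gain bound and the algorithm. Section IV constructs the scalar counterexample, and Section V concludes.

### *Notation*

We write $j=\sqrt{-1}$ and $\mathbb N=\{1,2,\dots\}$. The symbol $\|\cdot\|$ denotes the Euclidean or the induced norm, and $\|G\|_\infty=\sup_\omega\|G(j\omega)\|$. For $\theta\in\mathbb R^g$, $|\theta|_{\mathbb T}$ is the distance from $\theta$ to $2\pi\mathbb Z^g$ in the maximum norm. The height of a rational number is the larger modulus of its numerator and denominator.

## II. Problem Formulation

### *A. Open-Loop LTDS*

We consider the system class of [1],

$$
\begin{aligned}
\dot x(t)&=\mathcal Ax_t+\mathcal Bu_t+D_1w(t),\\
z(t)&=\mathcal Cx_t+\mathcal Du_t+D_2w(t),
\end{aligned}\tag{1}
$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^p$, $w(t)\in\mathbb R^q$, $z(t)\in\mathbb R^m$ and $x_t(\tau)=x(t+\tau)$. For delays $0=r_0<r_1<\dots<r_\nu=r$,

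$$
\mathcal Ax_t=\sum_{i=0}^\nu A_ix(t-r_i)+\int_{-r}^0\widetilde A(\tau)x(t+\tau)\,\mathsf d\tau .
$$

The operators $\mathcal B,\mathcal C,\mathcal D$ have the same form. An algorithm needs a finite description of the plant, so we make the following assumption everywhere except in Corollary 2.

*Assumption 1:* The delays are real algebraic numbers. On each interval $(-r_i,-r_{i-1})$ the kernels are polynomials of degree less than $d$. All matrix entries and kernel coefficients are rational, of height at most $H$, where $H\ge2$.

We call $(n,m,p,q,d,r_1,\dots,r_\nu)$ the *format* of the plant. The supply rate is

$$
\mathsf s(z,w)=\begin{bmatrix}z\\w\end{bmatrix}^\top J\begin{bmatrix}z\\w\end{bmatrix},\qquad J=J^\top,\quad \mathsf s(z,0)\le0,\quad\|J\|\le1. \tag{2}
$$

Up to scaling, this includes all supply rates of [1].

### *B. Closed-Loop System*

Let $A(s)=\sum_iA_ie^{-r_is}+\int_{-r}^0\widetilde A(\tau)e^{s\tau}\mathsf d\tau$, and define $B(s),C(s),D(s)$ likewise. For $u=Kx$, put

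$$
\begin{gathered}
\Delta_K(s)=sI-A(s)-B(s)K,\qquad\chi_K=\det\Delta_K,\\
G_K=(C+DK)\Delta_K^{-1}D_1+D_2,\qquad\Xi_K=\chi_KG_K .
\end{gathered}
$$

The functions $\chi_K$ and $\Xi_K$ are entire. The spectral abscissa $\mathrm{SA}(K)$ is the largest real part of a zero of $\chi_K$. The closed loop is exponentially stable if and only if $\mathrm{SA}(K)<0$ [17], and its $\mathscr L^2$ gain is then $\|G_K\|_\infty$.

We understand dissipativity in the input-output sense: $\int_0^T\mathsf s(z,w)\,\mathsf dt\ge0$ for all $T$ and $w$, from zero initial data. For a stable loop, Parseval's identity and $\mathsf s(z,0)\le0$ show that this is equivalent to

$$
\Pi_K(\omega):=\begin{bmatrix}G_K(j\omega)\\I\end{bmatrix}^*J\begin{bmatrix}G_K(j\omega)\\I\end{bmatrix}\succeq0\qquad\forall\omega\in\mathbb R .
$$

Let $\varkappa=nd$ and $N=n+\varkappa$. Let $\mathcal H$ be the set of sums of $n$ delays, with repetitions and $r_0$ allowed. Denote by $\mathcal E$ the space of scalar or vector functions $\sum_{h\in\mathcal H}p_h(s)e^{-hs}$ with complex polynomials $p_h$ of degree at most $N$. This representation is unique, and we give $\mathcal E$ the Euclidean norm of the coefficients. Integration by parts in the DDs shows that

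$$
F_1=s^\varkappa,\qquad F_2=s^\varkappa\chi_K,\qquad F_3=s^\varkappa(\chi_K,\Xi_K) \tag{3}
$$

belong to $\mathcal E$. Their coefficients are polynomials in $K$, the plant data and the delays. In particular,

$$
F_2(s)=\sum_{h\in\mathcal H}p_h(K,s)e^{-hs}, \tag{4}
$$

where $p_0$ is monic of degree $N$ and $\deg p_h<N$ for $h>0$.

## III. Global Synthesis with a Decay Margin

For $R\in\mathbb N$, let $\mathcal G_R$ be the finite set of gains with entries in $R^{-1}\mathbb Z\cap[-R,R]$.

*Theorem 1:* Let Assumption 1 hold and let $\bar\alpha\in\mathbb N$. There is an integer $c$, computable from the format and $\bar\alpha$, with the following property. Let $0<\varepsilon\le1/2$, $|\alpha|\le\bar\alpha$, $\gamma\ge0$ and

$$
R=\left\lceil H(1+\gamma)/\varepsilon\right\rceil^{c}. \tag{5}
$$

Let $K$ be any real gain with $\mathrm{SA}(K)\le\alpha$.

(a) There is $\widehat K\in\mathcal G_R$ with $\mathrm{SA}(\widehat K)<\alpha+\varepsilon$.

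(b) If $\alpha\le-\varepsilon$ and $\|G_K\|_\infty\le\gamma$, then $\widehat K$ can be chosen so that two further properties hold. First, $\|G_{\widehat K}\|_\infty\le\|G_K\|_\infty+\varepsilon$. Second, whenever the loop with $K$ is dissipative for a supply rate $\mathsf s$ in (2), the loop with $\widehat K$ is dissipative for $\mathsf s+\varepsilon\|w\|^2$.

*Remark 1:* Growth in $1/\varepsilon$ is unavoidable. For $\dot x=u+w$, $z=x$, the $\mathscr L^2$ gain of a stable loop is $1/|K|$.

*Remark 2:* The proof uses only that the closed loop is retarded and that its matrices and kernel coefficients are affine in $K$, with rational coefficients of height $H^{O(1)}$. Theorem 1 and Corollary 1 therefore also hold for static output feedback, prescribed sparsity patterns and dynamic controllers of fixed order, provided that the measurement has no feedthrough from $u$.

Throughout this section, the constants in $O(\cdot)$ are computable from the format and $\bar\alpha$. The letter $S\ge H$ denotes an integer size parameter. Constant factors are absorbed into $S^{O(1)}$ and $\varepsilon^{O(1)}$.

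### *A. Small Points with Prescribed Phases*

Call a subset of $\mathbb R^{O(1)}$ *$S$-tame* if it is a finite Boolean combination of sign conditions on polynomials of degree $O(1)$ with integer coefficients of modulus at most $S^{O(1)}$. The number of polynomials is unrestricted. A map is $S$-tame if its graph is. We use three standard facts.

(T1) A projection of an $S$-tame set is $S$-tame. Indeed, in a fixed number of variables and for fixed degrees, quantifier elimination keeps degrees bounded and multiplies bit sizes by a constant, independently of the number of polynomials [18, Theorem 14.16]. We may thus use $O(1)$ nested quantifiers, and fixed algebraic numbers as constants.

(T2) The boundary points of an $S$-tame subset of $\mathbb R$ have modulus at most $S^{O(1)}$, by Cauchy's root bound. Such a set, if unbounded above, therefore contains a half-line $[S^{O(1)},\infty)$. Applying the bound to norms, a nonempty $S$-tame set has a point of norm at most $S^{O(1)}$, and a bounded one lies in a ball of that radius.

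(T3) An $S$-tame family of nonempty sets has an $S$-tame selection. This follows from (T1), because definable choice [19, Ch. 6] picks each coordinate by a fixed first-order rule.

*Lemma 1:* Let $X\subset\mathbb R^a\times\mathbb R^g$ be $S$-tame and let $(x,\theta)\in X$. Then there is $(x',\theta')\in X$ of norm at most $S^{O(1)}$ with $|\theta'-\theta|_{\mathbb T}\le1/S$. The exponent is computable from the constants in the tameness hypothesis.

*Proof:* We use induction on $g$. The case $g=0$ is (T2). For $g\ge1$, choose an integer $M=S^{O(1)}$ such that

$$
e^{-M/(4S^2)}<\tfrac12(2M+1)^{-g}. \tag{6}
$$

Let $\mathcal N$ be the set of nonzero $k\in\mathbb Z^g$ with all $|k_i|\le M$. Consider the $S$-tame function $(x,\vartheta)\mapsto\min_{k\in\mathcal N}|k^\top\vartheta|$ on $X$.

*Case 1: the function is bounded.* By (T2), there is $k\in\mathcal N$ with $|k^\top\theta|\le S^{O(1)}$, and we may take $k$ primitive. The Euclidean algorithm gives a unimodular matrix $U$ with first row $k^\top$ such that $U$ and $U^{-1}$ have entries of modulus at most $S^{O(1)}$. Choose an integer $S_1=S^{O(1)}$ that is at least $S$ times the largest absolute row sum of $U^{-1}$.

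Pass to the coordinates $U\vartheta$. Restrict the first of them to an interval $[i/S_1,(i+1)/S_1]$, $i\in\mathbb Z$, containing $k^\top\theta$, and regard it as part of $x$. The resulting set is $S_1$-tame, contains the given point and has $g-1$ phase variables. By induction it contains a point of norm at most $S^{O(1)}$ with $|U(\theta'-\theta)|_{\mathbb T}\le1/S_1$. Multiplication by $U^{-1}$ proves the claim.

*Case 2: the function is unbounded.* By (T3), there is an $S$-tame curve $(x(t),\vartheta(t))\in X$ such that $\psi_k(t)=k^\top\vartheta(t)$ satisfies $|\psi_k(t)|\ge t^2$ for all $k\in\mathcal N$.

The curve is semialgebraic. Hence, for large $t$, it is $C^2$, each $\psi_k''$ has a constant weak sign, and $|\psi_k'|\ge1$. Each of these properties defines an $S$-tame set of values of $t$. By (T2), they all hold on $[T,\infty)$ for an integer $T=S^{O(1)}$. Since $1/\psi_k'$ is monotone and of one sign there, integration by parts gives

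$$
\Big|\int_T^{T+L}e^{j\psi_k(t)}\mathsf dt\Big|\le3\qquad(k\in\mathcal N,\ L>0).
$$

Let $f(\vartheta)=\prod_i\cos^{2M}(\vartheta_i/2)$. Its Fourier coefficients are nonnegative, are supported on $\mathcal N\cup\{0\}$, and sum to one. Its mean is at least $(2M+1)^{-g}$. With $L=6(2M+1)^g$ we obtain

$$
\frac1L\int_T^{T+L}f(\vartheta(t)-\theta)\,\mathsf dt\ge\tfrac12(2M+1)^{-g}.
$$

If $|\vartheta|_{\mathbb T}>1/S$, then $f(\vartheta)\le e^{-M/(4S^2)}$. By (6), some $t\in[T,T+L]$ therefore satisfies $|\vartheta(t)-\theta|_{\mathbb T}\le1/S$. The arc over $[T,T+L]$ is bounded and $S$-tame, so (T2) bounds its norm by $S^{O(1)}$. ■

### *B. Imitating a Large Gain by a Small One*

The translations $(T_yf)(\lambda)=f(\lambda+jy)$ act on $\mathcal E$, and

$$
\|T_y\|\le O(1)(1+|y|)^N. \tag{7}
$$

We describe the closed loop near the frequency $\omega$ by the normalized translates of (3):

$$
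Z_K(\omega)=\big(T_\omega F_i/\|T_\omega F_i\|\big)_{i=1,2,3}.
$$

The next result finds a small gain whose local behaviors all occur, approximately, for a given gain. They may occur at quite different frequencies.

*Proposition 1:* Let $\mathcal K$ be an $S$-tame set of gains and let $K\in\mathcal K$. There is $K'\in\mathcal K$ with $\|K'\|\le S^{O(1)}$ such that, for every $\omega'\in\mathbb R$, some $\omega\in\mathbb R$ satisfies

$$
\|Z_{K'}(\omega')-Z_K(\omega)\|=O(1/S). \tag{8}
$$

*Proof:* Let the entries of $\rho\in\mathbb R^g$ be a basis of the additive group generated by the delays. Write $h=k_h^\top\rho$ with $k_h\in\mathbb Z^g$. For each of the three functions $\sum_hp_h(s)e^{-hs}$ in (3), form

$$
\lambda\mapsto\sum_he^{-jk_h^\top\theta}\,p_h(j\omega+\lambda)\,e^{-h\lambda}
$$

and divide it by its norm. Call the resulting triple $W(K,\omega,\theta)$. Then $Z_K(\omega)=W(K,\omega,\omega\rho)$. The map $W$ is $S$-tame as a function of $K$, $\omega$ and the numbers $\cos\theta_i,\sin\theta_i$. The phase $\theta$ acts by isometries, and $W$ is $O(1)$-Lipschitz in $\theta$.

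By Kronecker's theorem, $\mathbb R\rho$ is dense modulo $2\pi\mathbb Z^g$. Apply Lemma 1 to $\{(y,y\rho):y\in\mathbb R\}$. It gives an integer $Y=S^{O(1)}$ such that every $\theta$ satisfies $|y\rho-\theta|_{\mathbb T}\le2/S$ for some $|y|\le Y$. Put $L=SY$ and $S_1=SL^{2N}$.

For the given $K$, consider all nonzero scalar polynomials $p$ that occur as entries of the $p_h$ in (3). Let $\omega_1,\dots,\omega_\ell$ be the imaginary parts of their roots, so that $\ell=O(1)$. Call $\omega$ *far* if $|\omega-\omega_i|\ge L$ for all $i$. For far $\omega$ and $|y|\le Y$,

$$
p(j\omega+jy+\lambda)=p(j\omega)\prod_{p(s_0)=0}\Big(1+\frac{jy+\lambda}{j\omega-s_0}\Big).
$$

The coefficients of the product differ from those of the constant $1$ by $O(1/S)$. Hence $W(K,\omega+y,\theta)=W(K,\omega,\theta)+O(1/S)$. Choosing $y$ with $|(\omega+y)\rho-\theta|_{\mathbb T}\le2/S$, we see that $W(K,\omega,\theta)$ is within $O(1/S)$ of $Z_K(\mathbb R)$ for every far $\omega$ and every $\theta$.

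Divide the real coefficient space into grid cubes of side $1/S$. Let $\mathcal U$ be the union of the cubes containing some $W(K,\omega,\theta)$ with $\omega$ far. This bounded set is $S$-tame and lies within $O(1/S)$ of $Z_K(\mathbb R)$.

Consider the set of all $(K',\omega_1',\dots,\omega_\ell')$ such that:

1. $K'\in\mathcal K$;
2. for each $i$, $W(K',\omega_i',0)$ lies in a fixed grid cube of side $1/S_1$ containing $W(K,\omega_i,0)$;
3. $W(K',\omega',\theta)\in\mathcal U$ for all $\theta$ and all $\omega'$ with $\min_i|\omega'-\omega_i'|\ge L$.

It contains $(K,\omega_1,\dots,\omega_\ell)$. It is $S_1$-tame with constants independent of $K$, since $K$ only determines which cubes are used. Apply Lemma 1 with the phase vector $(\omega_1'\rho,\dots,\omega_\ell'\rho)$. We obtain a point of this set with $\|K'\|\le S^{O(1)}$ and $|(\omega_i'-\omega_i)\rho|_{\mathbb T}\le1/S_1$ for all $i$.

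If $\min_i|\omega'-\omega_i'|\ge L$, then condition 3 gives (8). Otherwise $\omega'=\omega_i'+y$ with $|y|<L$. Condition 2 and the phase estimate give $Z_{K'}(\omega_i')=Z_K(\omega_i)+O(1/S_1)$. Applying $T_y$ and normalizing multiplies the error by at most $2\|T_y\|\|T_{-y}\|$, which is $O(L^{2N})$ by (7). This proves (8) with $\omega=\omega_i+y$. ■

### *C. Proof of Theorem 1*

Write $Z_K(\omega)=(f_1,f_2,f_3)$, and put $\varphi_2=f_2/f_1$ and $\varphi_3=f_3/f_1$. These are positive multiples of $\chi_K(j\omega+\cdot)$ and $(\chi_K,\Xi_K)(j\omega+\cdot)$, so they are entire.

*Lemma 2:* Let $1\le b=O(1)$ and $|\lambda|\le b$. The following statements hold uniformly in $K$ and $\omega$.

(a) The values $\varphi_2(\lambda)$ and $\varphi_3(\lambda)$ are $O(1)$, and they are $O(1)$-Lipschitz functions of $Z_K(\omega)$.

(b) If $0<\varepsilon\le1/2$ and $\varphi_2$ has no zero at distance less than $\varepsilon$ from $\lambda$, then $|\varphi_2(\lambda)|\ge\varepsilon^{O(1)}$.

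*Proof:* We have

$$
|f_1(\lambda)|\ge\big(|\lambda+j\omega|/(1+|\omega|)\big)^\varkappa. \tag{9}
$$

One of the circles $|\lambda|=b$ and $|\lambda|=b+2$ has distance at least $1$ from $-j\omega$. On it, $|f_1|\ge(b+4)^{-\varkappa}$. The maximum principle then gives boundedness, and the Lipschitz estimate for sufficiently close triples. For the other pairs of triples the estimate follows from boundedness. This proves (a).

All norms on $\mathcal E$ are equivalent, and $f_1=O(1)$ on the unit disc. Hence $|\varphi_2(\lambda_0)|\ge1/O(1)$ for some $|\lambda_0|\le1$. By Jensen's formula and (a) on a larger disc, $\varphi_2$ has $O(1)$ zeros in $|\lambda-\lambda_0|<2(b+1)$. Divide $\varphi_2$ by their Blaschke product for this disc. The quotient has no zeros there, is $O(1)$, and has modulus at least $1/O(1)$ at $\lambda_0$. Harnack's inequality gives a lower bound $1/O(1)$ on $|\lambda-\lambda_0|\le b+1$. Each Blaschke factor has modulus at least $\varepsilon/O(1)$ at the given $\lambda$, which proves (b). ■

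*Lemma 3:* If $\|K\|\le S$ and $\mathrm{SA}(K)\le\alpha$ with $|\alpha|=O(1)$, then $|\chi_K(s)|\ge S^{-O(1)}$ and $\|\Delta_K(s)^{-1}\|\le S^{O(1)}$ for $\operatorname{Re}s\ge\alpha+1/S$.

*Proof:* The polynomial $p_0$ in (4) is monic, with coefficients at most $S^{O(1)}$. Thus

$$
\|T_\omega F_2\|\ge\max(1,|p_0(K,j\omega)|)\ge S^{-O(1)}(1+|\omega|)^N .
$$

Also $\|T_\omega F_1\|\le(1+|\omega|)^\varkappa$. Lemma 2(b) now gives the first bound on the line $\operatorname{Re}s=\alpha+1/S$. The maximum principle for $1/\chi_K$ extends it to the half-plane. The second bound follows from the adjugate formula for $|s|\le S^{O(1)}$, and from a Neumann series for larger $|s|$. ■

*Proof of Theorem 1:* Let $S=\lceil H(1+\gamma)/\varepsilon\rceil^{c_0}$, with a sufficiently large integer $c_0=O(1)$.

*Step 1: roots far to the right.* Normalized translates do not detect these roots, so we exclude them by a tame condition. Let $\sigma_0=\bar\alpha+1$. By Lemma 2(b) and (9), $|f_2(\sigma_0)|\ge1/O(1)$ for every $\omega$. Hence there is an integer $c_1=O(1)$ such that

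$$
|p_h(K,s)|\le c_1|F_2(s)|\qquad(h\in\mathcal H)
$$

on the line $\operatorname{Re}s=\sigma_0$. The quotients $p_h/F_2$ are analytic on $\operatorname{Re}s\ge\sigma_0$ and have limits at infinity. The inequality therefore holds on this half-plane.

Choose an integer $\sigma_1=O(1)$ with $\sigma_1\ge\sigma_0$ and $c_1\sum_{h>0}e^{-h\sigma_1}\le1/4$. By (4), $|p_0|\ge\frac34|F_2|>0$ on $\operatorname{Re}s\ge\sigma_1$. So $K$ belongs to the $S$-tame set $\mathcal K$ of gains satisfying

$$
|p_h(K,s)|<2c_1|p_0(K,s)|\qquad(h\in\mathcal H,\ \operatorname{Re}s\ge\sigma_1).
$$

Conversely, every gain in $\mathcal K$ satisfies $|F_2|\ge|p_0|/2>0$ on $\operatorname{Re}s\ge\sigma_1$.

*Step 2: the remaining strip.* Take $K'\in\mathcal K$ from Proposition 1. Given $\omega'$, choose $\omega$ as in (8). For real $\sigma\in[\alpha+\varepsilon/2,\sigma_1]$, Lemma 2(b) gives $|\varphi_2(\sigma)|\ge\varepsilon^{O(1)}$ for the pair $(K,\omega)$. By Lemma 2(a), the corresponding value for $(K',\omega')$ differs by $O(1/S)$, so it is nonzero. Together with Step 1, this gives $\mathrm{SA}(K')\le\alpha+\varepsilon/2$.

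*Step 3: the frequency response.* Assume the hypotheses of (b). Then $\|\Xi_K\|\le\gamma|\chi_K|$ on the imaginary axis. The maximum modulus over the segment $j[-1,1]$ is a norm on $\mathcal E$, so

$$
\|T_\omega F_3\|\le O(1+\gamma)\,\|T_\omega F_2\|.
$$

Since $\mathrm{SA}(K)\le-\varepsilon$, Lemma 2(b) gives $|\varphi_2(0)|\ge\varepsilon^{O(1)}$. Hence the first entry of $\varphi_3(0)$ has modulus at least $(\varepsilon/(1+\gamma))^{O(1)}$. The matrix $G_K(j\omega)$ is obtained by dividing the other entries of $\varphi_3(0)$ by this one. Lemma 2(a) and (8) yield

$$
\|G_{K'}(j\omega')-G_K(j\omega)\|\le\big((1+\gamma)/\varepsilon\big)^{O(1)}/S .
$$

The exponent here does not depend on $c_0$. We fix $c_0$ so that the right side is at most $\varepsilon/(4\gamma+6)$.

*Step 4: rounding.* Lemma 3, applied with a power of $S$, gives $\|\Delta_{K'}^{-1}\|\le S^{O(1)}$ on $\operatorname{Re}s\ge\alpha+\varepsilon$. Take $c$ in (5) large, and let $\widehat K$ be a point of $\mathcal G_R$ nearest to $K'$. Then $\Delta_{\widehat K}=\Delta_{K'}-B(s)(\widehat K-K')$ is invertible on this half-plane, which proves (a).

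Under the hypotheses of (b), the half-plane contains the imaginary axis, and $\|G_{\widehat K}-G_{K'}\|_\infty\le S^{O(1)}/R$. Thus for every $\omega'$ there is $\omega$ with

$$
\|G_{\widehat K}(j\omega')-G_K(j\omega)\|\le\varepsilon/(2\gamma+3).
$$

This gives the bound on $\|G_{\widehat K}\|_\infty$. It also gives $\|\Pi_{\widehat K}(\omega')-\Pi_K(\omega)\|\le\varepsilon$ whenever $\|J\|\le1$, which proves (b). ■

### *D. A Globally Complete Algorithm*

*Corollary 1:* Under Assumption 1, let $\alpha,\gamma,\varepsilon,J$ be rational data as in Theorem 1 and (2). There is an algorithm for each of the following tasks.

(a) Return a rational gain with $\mathrm{SA}(K)<\alpha+2\varepsilon$, or report correctly that no real gain has $\mathrm{SA}(K)\le\alpha$.

(b) For $\alpha\le-2\varepsilon$, return a rational gain with $\mathrm{SA}(K)<\alpha+2\varepsilon$ and $\|G_K\|_\infty\le\gamma+2\varepsilon$ whose loop is dissipative for $\mathsf s+2\varepsilon\|w\|^2$, or report correctly that no real gain with $\mathrm{SA}(K)\le\alpha$ and $\|G_K\|_\infty\le\gamma$ gives dissipativity for $\mathsf s$.

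For a fixed format and fixed $\bar\alpha$, the running time is polynomial in $H(1+\gamma)/\varepsilon$ and the input length.

**Algorithm 1:** Global search

1. Compute $R$ from (5).
2. For each $K\in\mathcal G_R$, run a test that accepts if $\mathrm{SA}(K)\le\alpha+\varepsilon$, and whose acceptance certifies $\mathrm{SA}(K)<\alpha+2\varepsilon$.
3. For task (b), submit each accepted gain to a second test. It accepts if $\|G_K\|_\infty\le\gamma+\varepsilon$ and $\Pi_K\succeq-\varepsilon I$, and its acceptance certifies these inequalities with $2\varepsilon$ in place of $\varepsilon$.
4. Return a gain that passes. If there is none, report infeasibility.

*Proof:* Correctness follows from Theorem 1 once the two tests are constructed. For $K\in\mathcal G_R$, we have $|\chi_K|\ge1$ on $\operatorname{Re}s\ge\alpha+2\varepsilon$ outside a disc of radius $R^{O(1)}$. On the rest of this half-plane, $\chi_K$ is $R^{O(1)}$-Lipschitz. If $\mathrm{SA}(K)\le\alpha+\varepsilon$, Lemma 3 gives a known lower bound $R^{-O(1)}$ for $|\chi_K|$ there. Sampling with mesh and precision $R^{-O(1)}$ certifies half of this bound, which is the first test.

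For an accepted gain in task (b), $G_K(j\omega)$ is bounded by $R^{O(1)}$ and is $R^{O(1)}$-Lipschitz. Moreover, $\|G_K(j\omega)-D_2\|\le R^{O(1)}/|\omega|$. Sampling therefore also gives the second test. The total cost is $R^{O(1)}$ times a polynomial in the input length. ■

By varying $\alpha$ in task (a), one can compute $\inf_K\mathrm{SA}(K)$ to any accuracy whenever it is finite. In the next result the margin is automatic, and the kernels need not be polynomial.

*Corollary 2:* Let the delays in (1) be algebraic. Suppose that one can compute arbitrarily accurate rational approximations of the matrices, and rational piecewise polynomial approximations of the kernels in $\mathscr L^2$. Assume that $\operatorname{rank}D_1=n$ and that $x(t)$ and $u(t)$ are among the components of $z(t)$. Given rational $\gamma>0$ and $0<\varepsilon\le1$, an algorithm either returns a stabilizing rational gain with $\|G_K\|_\infty\le\gamma+\varepsilon$, or reports correctly that no stabilizing real gain has $\|G_K\|_\infty\le\gamma$.

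*Proof:* Put $\Sigma_K=\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]\Delta_K^{-1}$, so that $G_K=[C\ \ D]\Sigma_KD_1+D_2$. The matrix $\Sigma_KD_1$ consists of rows of $G_K$. Every stabilizing gain with $\|G_K\|_\infty\le\gamma+1$ thus satisfies $\|\Sigma_K\|\le(\gamma+1)\|D_1^\dagger\|$ on $\operatorname{Re}s\ge0$, where $D_1^\dagger$ is the pseudoinverse.

Adding $E(s)$ to $[A(s)\ \ B(s)]$ replaces $\Delta_K$ by $(I-E\Sigma_K)\Delta_K$. Hence a small change of the data keeps all these gains stabilizing and changes their $\mathscr L^2$ gains by at most $\varepsilon/4$. The permissible size of the change is computable and independent of $K$. Choose a plant satisfying Assumption 1 and the two structural hypotheses, so close to the given plant that this holds in both directions.

For the new plant, $\Delta_K(s-a)$ is a perturbation of $\Delta_K(s)$ of the same type, with $\|E\|$ at most a computable multiple of $a\in(0,1]$. We can therefore compute a rational $a>0$ such that all the gains considered have $\mathrm{SA}(K)\le-a$. Apply Corollary 1(b) with $\alpha=-a$, level $\gamma+\varepsilon/4$, $J=0$ and tolerance $\min(a/2,\varepsilon/4)$. ■

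*Remark 3:* The exponent $c$ is large, and the cost is polynomial in $H$ rather than in $\log H$. Algorithm 1 establishes global solvability up to a tolerance. It is not a practical replacement for the methods of [1] or [5].

## IV. A Scalar Counterexample without Decay Margin

We now show that Theorem 1(b) fails, for every computable replacement of (5), if only stability is required. Auxiliary symbols are defined afresh in this section.

*Theorem 2:* There is a plant (1) with $n=q=1$, integer delays, rational coefficients and no DDs that is exponentially stable for $u=0$ and has the following property. For a computable sequence of scalar outputs

$$
z(t)=C^{(k)}x(t)+D^{(k)}u(t),\qquad k\in\mathbb N,
$$

with rational coefficients, each $k$ falls into one of two cases:

(a) some stabilizing gain has $G_K=0$;

(b) every stabilizing gain has $\|G_K\|_\infty\ge1$.

No algorithm decides from $k$ which case holds. Moreover, there is no computable $R(k)$ such that, in case (a), some stabilizing gain with $\|G_K\|_\infty<1$ has norm at most $R(k)$.

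### *A. Encoding Inequalities in Stability*

Write $K=(\Lambda,\kappa)\in\mathbb R\times\mathbb R^{p-1}$. Fix $\theta$ with $e^{j\theta}=(3+4j)/5$. This number is not a root of unity. A *test* is a quadruple $(a_l,b_l,c_l,e_l)$ of affine functions of $\kappa$ with rational coefficients. With the $l$th test we associate

$$
\mathbb L_l=a_l-l\theta+2\pi\mathbb Z,\qquad Q_l(\xi)=\xi^2-b_l\xi+c_l(\Lambda+e_l).
$$

*Proposition 2:* Fix finitely many tests, numbered $l=1,2,\dots$, and a positive multiple $M$ of $4$. For every sufficiently small rational $\delta>0$, there is a polynomial $q_K(\zeta)$ whose coefficients are rational affine functions of $K$ such that $\chi_K(s)=s+q_K(e^{-s})$ has the following properties. The constants in (i) do not depend on $\delta$.

(i) If $\mathrm{SA}(K)<0$, then $1<\delta\Lambda$ and $|\kappa_i|<\delta\Lambda$ for all $i$. Every $\xi\in\mathbb L_l$ with $|\xi|\le10$ satisfies $Q_l(\xi)\ge-O(\Lambda^{2-M})$. If also $c_l=0$, then

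$$
\inf_{\omega}|\chi_K(j\omega)|=O\big(|Q_l(\xi)|/\Lambda+\Lambda^{1-M}\big). \tag{10}
$$

(ii) Suppose that $\kappa=\kappa(\Lambda)$ is bounded as $\Lambda\to\infty$, that the sets $\mathbb L_l$ do not depend on $\Lambda$ and do not contain $0$, and that $Q_l\ge0$ on $\mathbb L_l$ for large $\Lambda$. Then $\mathrm{SA}(K)<0$ for all large $\Lambda$.

*Proof:* Call $\zeta_l=e^{-jl\theta}$ and their conjugates the *nodes*. They are distinct and belong to $\mathbb Q(j)$. Every Hermite interpolation condition at $\zeta_l$ will be accompanied by the conjugate condition at $\bar\zeta_l$. Data in $\mathbb Q(j)$ then give rational interpolants. Put $V(\zeta)=\prod_{\zeta'}(\zeta-\zeta')^{M+1}$, where $\zeta'$ ranges over the nodes.

*Step 1: a base polynomial.* We construct $q_0\in\mathbb Q[\zeta]$ and a rational $\mu>0$ such that $\operatorname{Re}q_0>0$ on the closed unit disc outside the nodes, and

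$$
q_0(\zeta_le^{-\lambda})=\frac{\lambda}{1+\mu\lambda}+\lambda^M+O(\lambda^{M+1}). \tag{11}
$$

The function $\psi(\zeta)=\frac12\sum_{\zeta'}(\zeta'+\zeta)/(\zeta'-\zeta)$ has nonnegative real part on the disc, and $\psi(\zeta_le^{-\lambda})-1/\lambda$ is analytic at $0$. Choose a real polynomial $g$ such that

$$
(\psi+g)(\zeta_le^{-\lambda})=1/\lambda-\lambda^{M-2}+O(\lambda^{M-1}).
$$

Take a rational $\mu>1+\max_{|\zeta|\le1}|g|$. Then $f=1/(\psi+g+\mu)$ is analytic on the closed disc, has the expansions (11), and satisfies $\operatorname{Re}f\ge|f|^2$. Its only zeros there are simple zeros at the nodes.

Let $f_0\in\mathbb Q[\zeta]$ interpolate these expansions. Approximate $(f-f_0)/V$ uniformly on the disc by $f_1\in\mathbb Q[\zeta]$, and set $q_0=f_0+Vf_1$. Since $V/f^2$ is bounded, we can ensure $|q_0-f|\le|f|^2/2$. This gives the required positivity.

*Step 2: the family.* List the functions $1$ and $\pm\kappa_i$ as $g_1(\kappa),g_2(\kappa),\dots$, and choose distinct rationals $\rho_i\in(1/2,1)$. Interpolation gives polynomials $P_\kappa$ and $W_\kappa$, affine in $\kappa$ with rational coefficients, such that $V$ divides $W_\kappa$ and

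$$
\begin{gathered}
\lambda+P_\kappa(\zeta_le^{-\lambda})=-ja_l+\frac{\mu c_l+(e_l+j\mu b_l)\lambda}{1+\mu\lambda}+O(\lambda^{M+1}),\\
P_\kappa(\rho_i)=-1,\qquad W_\kappa(\rho_i)=-q_0(\rho_i)g_i(\kappa).
\end{gathered}
$$

Set $q_K=\Lambda q_0+P_\kappa+W_\kappa/\delta$. A stable $\chi_K$ is positive on $[0,\infty)$. Evaluation at $s=-\log\rho_i<1$ gives $g_i(\kappa)<\delta\Lambda$, which is the first claim of (i).

Whenever these inequalities hold, the coefficients of $q_K$ are $O(\Lambda)$, uniformly in $\delta$. Let $\xi\in\mathbb L_l$ and $\omega=a_l-\xi$, so that $e^{-j\omega}=\zeta_l$. For $|\lambda|\le1/(2\mu)$, and uniformly in $\xi$,

$$
(1+\mu\lambda)\chi_K(j\omega+\lambda)=\Theta(\lambda-\lambda_0)+\Lambda\lambda^M(1+O(\lambda)), \tag{12}
$$

where

$$
\Theta=\Lambda+e_l+j\mu(b_l-\xi),\quad\lambda_0=\frac{j\xi-\mu c_l}{\Theta},\quad\operatorname{Re}\lambda_0=-\frac{\mu Q_l(\xi)}{|\Theta|^2}. \tag{13}
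$$

*Step 3: proof of (i).* For $|\xi|\le10$ we have $\Theta=\Lambda(1+O(\delta))$ and $\lambda_0=O((1+|c_l|)/\Lambda)=O(\delta)$. By Rouché's theorem, (12) has a zero at $\lambda_0+O(|\lambda_0|^M)$. Its real part is negative, so

$$
Q_l(\xi)\ge-O(\Lambda^2|\lambda_0|^M).
$$

For $|c_l|\le1$ this is the claim. For $|c_l|>1$, the left side is $c_l\Lambda(1+O(\delta))$ and the right side is $-O(\delta)|c_l|\Lambda$. Hence $c_l>0$ and $Q_l(\xi)>0$. Finally, (10) follows by evaluating (12) at $\lambda=j\operatorname{Im}\lambda_0$.

*Step 4: proof of (ii).* Suppose that roots $s$ with $\operatorname{Re}s\ge0$ exist along a sequence $\Lambda\to\infty$. Taking real parts in $\chi_K(s)=0$ gives $\operatorname{Re}q_0(e^{-s})=O(1/\Lambda)$. After passing to a subsequence and conjugating if necessary, $e^{-s}\to\zeta_l$ for some $l$.

Thus $s=j\omega+\lambda$ as in (12), with $\lambda\to0$ and $\operatorname{Re}\lambda\ge0$. Since $|\Theta|\ge\Lambda/2$, (12) gives $\lambda=\lambda_0(1+o(1))$ and

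$$
0\le\operatorname{Re}\lambda=-\frac{\mu Q_l(\xi)}{|\Theta|^2}-\operatorname{Re}\Big[\frac\Lambda\Theta\lambda_0^M(1+o(1))\Big]. \tag{14}
$$

It follows that $Q_l(\xi)=o(|\Theta\lambda_0|^2)=o(1+\xi^2)$.

Nonnegativity of $Q_l$ at one fixed point of $\mathbb L_l$ gives $c_l(\Lambda+e_l)\ge-O(1)$, and so $Q_l(\xi)\ge\xi^2/2-O(1)$. Therefore $\xi$ is bounded, and we may assume that it is a nonzero constant. Then $Q_l(\xi)\to0$, so $c_l\to0$, $\Theta/\Lambda\to1$ and $\Lambda\lambda_0\to j\xi$. Multiplying (14) by $\Lambda^M$, and using $Q_l(\xi)\ge0$ and $4\mid M$, gives $0\le-\xi^M+o(1)$. This is a contradiction. ■

### *B. Proof of Theorem 2*

By the Davis–Putnam–Robinson–Matiyasevich theorem [20], there is an integer polynomial $U(n_1,\dots,n_N)$ such that no algorithm decides, given $k\in\mathbb N$, whether $U$ has an integer zero with $n_1=k$. Put

$$
\Phi_k(\mathbf n)=U(n_1,\dots,n_N)^2+(n_1/k-1)^2=\sum_{|\beta|=L}\phi^{(k)}_\beta\mathbf n^\beta ,
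$$

where $\mathbf n=(n_0,\dots,n_N)$ and we have homogenized with $n_0=1$. The coefficients are rational and bounded uniformly in $k$. If $n_1\ne k$, then $k\le|n_1-k|(1+|n_1|)$. Hence, at integer points,

$$
\Phi_k(\mathbf n)=0\quad\text{or}\quad\Phi_k(\mathbf n)\ge(1+|n_1|)^{-2}. \tag{15}
$$

*The plant.* Let $\kappa$ consist of variables $v,E_0,\dots,E_N$ and $y_\beta,t_\beta$ for $1\le|\beta|\le L$. Set $y_0=1$. For each $\beta$, fix an index $i$ with $\beta_i>0$, and let $\beta'$ be obtained by lowering $\beta_i$ by one.

In the $l$th test take $a_l=lv+a_l'$, with $(a_l',b_l,c_l,e_l)$ running through the following list. Each entry with $\pm$ represents two tests, and the first line is numbered $l=1,2$.

1. $(6,6,0,0)$ and $(-6,-6,0,0)$.
2. $(E_i\pm6,\pm6,0,0)$ for $i=0,\dots,N$.
3. $(1,0,E_0-6,0)$ and $(1,0,7-E_0,0)$.
4. $(1,\,1\pm y_{\beta'},\,\pm t_\beta,\,0)$ and $(1,\,1\pm(y_{\beta'}+y_\beta),\,\pm t_\beta,\,E_i)$ for each $\beta$.

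Apply Proposition 2 with $M\ge L+5$ and a sufficiently small $\delta$, independent of $k$. Define the plant by $q_K(\zeta)=-\sum_i(A_i+B_iK)\zeta^i$, $r_i=i$ and $D_1=1$. Let $u_\beta$ be the input whose feedback coefficient is $y_\beta$, and take $z=\sum_{|\beta|=L}\phi_\beta^{(k)}u_\beta$. Then

$$
G_K(s)=\frac{\sum_{|\beta|=L}\phi_\beta^{(k)}y_\beta}{\chi_K(s)}. \tag{16}
$$

*Every integer point gives stabilizing gains.* Given $\mathbf n$ with $n_0=1$, put

$$
v=\theta,\quad E_i=2\pi n_i,\quad y_\beta=(2\pi/\Lambda)^{|\beta|}\mathbf n^\beta,\quad t_\beta=y_{\beta'}/\Lambda .
$$

In lines 1 and 2, $Q_l=\xi(\xi\mp6)$ is nonnegative on $\mathbb L_l=\pm6+2\pi\mathbb Z$. In lines 3 and 4, $\mathbb L_l=1+2\pi\mathbb Z$. Line 3 has $Q_l>0$. Line 4 has $Q_l=(\xi-1)(\xi\mp y)$, where $y$ is $y_{\beta'}$ or $y_{\beta'}+y_\beta$. Since $|y|\le2$ for large $\Lambda$, this is also nonnegative on $\mathbb L_l$.

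By Proposition 2(ii), the gain is stabilizing for large $\Lambda$. If $\Phi_k(\mathbf n)=0$, then (16) gives $G_K=0$.

*Every stabilizing gain gives an integer point.* Let $\mathrm{SA}(K)<0$ and put $\eta=\Lambda^{2-M}$. Consider a test with $b_l=\pm6$, $c_l=0$ and $\mathbb L_l=\vartheta\pm6+2\pi\mathbb Z$. By Proposition 2(i), $\mathbb L_l$ avoids the interval between $0$ and $\pm6$, except within $O(\eta)$ of its ends. Since $2\pi-6<0.3$,

$$
\pm\vartheta\in[-O(\eta),0.3]\pmod{2\pi}.
$$

Line 1 thus gives $v-\theta\in[-O(\eta),0.3]$ and $2(v-\theta)\in[-0.3,O(\eta)]$ modulo $2\pi$. Hence $v-\theta=O(\eta)$ modulo $2\pi$, and $\mathbb L_l=a_l'+O(\eta)+2\pi\mathbb Z$ for every $l$.

Line 2 now gives $E_i=2\pi n_i+O(\eta)$ for integers $n_i$. Since $|E_i|<\delta\Lambda$, they satisfy $1+|n_i|\le\Lambda$. Evaluating line 3 at $\xi=1+O(\eta)$ gives $6-2/\Lambda\le E_0\le7+2/\Lambda$, so $n_0=1$. Evaluating line 4 in the same way gives

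$$
\begin{aligned}
|t_\beta\Lambda-y_{\beta'}|&\le O(\eta)(1+|y_{\beta'}|),\\
|t_\beta(\Lambda+E_i)-y_{\beta'}-y_\beta|&\le O(\eta)(1+|y_{\beta'}|+|y_\beta|).
\end{aligned}
$$

Induction on $|\beta|$, using $|E_i|<\delta\Lambda$, yields

$$
y_\beta=(2\pi/\Lambda)^{|\beta|}\mathbf n^\beta+O(\eta).
$$

The numerator of (16) is therefore $(2\pi/\Lambda)^L\Phi_k(\mathbf n)+O(\eta)$, uniformly in $k$.

Suppose that $\Phi_k(\mathbf n)\ne0$. By (15), $M\ge L+5$ and $\Lambda>1/\delta$, the numerator is at least $\Lambda^{-L-2}$. The set $\mathbb L_1$ contains a point $\xi=6+O(\eta)$, at which $Q_1(\xi)=O(\eta)$. By (10), $\inf_\omega|\chi_K(j\omega)|=O(\Lambda^{1-M})$. For small $\delta$ we conclude that

$$
\|G_K\|_\infty\ge\Lambda^{M-L-3}/O(1)\ge1 .
$$

*Conclusion of the proof.* Case (a) holds if $\Phi_k$ has an integer zero with $n_0=1$, and case (b) holds otherwise. The two cases therefore cannot be distinguished by an algorithm. A stabilizing gain with $\|G_K\|_\infty<1$ yields such a zero with all $|n_i|\le\|K\|$. A computable bound $R(k)$ would thus decide the Diophantine problem by a finite search.

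Finally, the stabilizing gains form a nonempty open set, which contains a rational gain $K_0$. Replacing $u$ by $u+K_0x$ makes the open loop stable and only translates the gains. ■

## V. Conclusion

We have studied the memoryless dissipative control problem of [1] over all real gains. For rational coefficients, algebraic delays and piecewise polynomial kernels, gains of polynomial height meet any attainable specification with a decay margin, up to an arbitrary tolerance. Global design up to that tolerance is therefore possible in finitely many steps. Under the regularity hypotheses of Corollary 2, the same holds for the $\mathscr L^2$ gain with computable $\mathscr L^2$ kernels. Without a margin, the optimal $\mathscr L^2$ gain cannot be approximated in general, so no algorithmic refinement of the KSD conditions or of any other method can remove all conservatism on the full class.

It remains open whether, for a fixed format, the cost can be made polynomial in $\log H$ and $1/\varepsilon$, and whether Theorem 1 extends to neutral systems.
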